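\documentclass[preprint]{elsarticle}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{tikz-cd}
\usepackage{hyperref}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}{Corollary}
\newdefinition{rmk}{Remark}
\newproof{pf}{Proof}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tow}{\operatorname{tow}}
\newcommand{\KL}{\operatorname{KL}}

\begin{document}

\title{Homology Along Data Inclusions: On the Testability of Betti Numbers at Every Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Betti numbers are the basic summaries of Topological Data Analysis (TDA), and on large datasets they are usually computed from samples. In general they cannot be estimated in this way, since one unseen instance may erase all homology. Szab\'o and Apers showed that very large Betti numbers can nevertheless be \emph{tested}. Writing $d_p$ for the number of $p$-faces of the clique complex of a graph, they distinguish the graphs with $\beta_p\geq\alpha d_p$ from those which are $\epsilon$-far from this property, provided $\alpha$ is close enough to $1$ in terms of $\epsilon$. They left open the case of moderately sized Betti numbers. This manuscript settles it: for every degree $p$, every field and every $\alpha\in(0,1)$, the property is testable with a number of queries independent of the size of the graph. The same holds for persistent Betti numbers and for absolute thresholds. The proof follows homology along the inclusion of new instances, and shows that what survives the inclusions becomes true homology after the deletion of few edges. We also prove that for $p\geq1$ the problem is at least as hard as testing triangle-freeness, so that no tester is polynomial in $1/\epsilon$. Polynomial testers do exist for $p=0$ and, in every degree, when the input is a general simplicial complex.
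\end{abstract}

\begin{keyword}
Betti Numbers \sep Property Testing \sep Persistent Homology \sep Data Inclusions \sep Removal Lemma
\end{keyword}

\maketitle

\section{Introduction}

Topological Data Analysis (TDA) describes a dataset by joining similar instances into a graph, filling the cliques of that graph with simplices, and counting the holes of the resulting complex~\cite{carlsson}. The count in degree $p$ is the Betti number $\beta_p$. It is at most the number $d_p$ of $p$-faces, which may be of order $n^{p+1}$ for $n$ instances. Large datasets are therefore often subsampled~\cite{chazal}, and one needs to know what the homology of a sample says about the whole. For arbitrary graphs it is not an approximation, because a single unseen vertex adjacent to all others makes the complex contractible.

Property Testing (PT)~\cite{ggr} asks for a guarantee which tolerates such accidents. A tester inspects a bounded number of pairs of instances. It must accept the graphs having a given property, and reject those in which more than $\epsilon n^2$ pairs have to be edited to obtain it. Szab\'o and Apers~\cite{szabo} brought Betti numbers into this framework. They gave a tester for $\beta_p\geq\alpha d_p$ when $\alpha$ is so close to $1$ that the property forces the graph to be nearly free of cliques on $p+2$ vertices. Their first open question is whether more moderately sized Betti numbers can be tested. They also ask about non-constant degrees, and about general simplicial complexes.

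Our approach comes from the study of generalization in Data Clustering by Vaz, de Mello and Grossi~\cite{vaz}. These authors treat the inclusion of new instances as a second direction of persistence, alongside the scale. They regard a homology class as trustworthy when it survives in that direction, and they measure this with martingale inequalities. We apply their idea to the testing problem. Up to terms of lower order, a few random inclusions destroy all homology except that carried by \emph{light} faces, which are those contained in few larger faces. Light faces can be counted from a sample. Conversely, we show that the deletion of few edges turns almost all of them into independent homology classes.

The {\bf main contributions} are the following:
i) a generalization bound, valid for all complexes, which places the Betti density of a sample between the Betti density of the dataset and its density of light faces (Theorem~\ref{thm:sandwich});
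ii) a removal theorem which converts light faces into homology (Theorem~\ref{thm:removal});
iii) the testability of $\beta_p\geq\alpha d_p$ for all $p$ and all $\alpha\in(0,1)$, which answers the question of~\cite{szabo}, together with versions for persistent Betti numbers and absolute thresholds (Theorem~\ref{thm:main} and Corollary~\ref{cor:zero});
iv) a polynomial tester for general simplicial complexes (Theorem~\ref{thm:complex});
v) the proof that, for graphs, a polynomial tester exists only when $p=0$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor:dichotomy}).

Section~\ref{sec:related} reviews earlier results and the origin of our tools; Section~\ref{sec:problem} formulates the problem; Section~\ref{sec:survive} identifies the classes which survive data inclusions; Section~\ref{sec:bounds} derives the generalization bounds; Section~\ref{sec:testing} builds the testers; Section~\ref{sec:lower} bounds their cost from below; and Section~\ref{sec:conclusion} concludes. The two longest proofs are given in~\ref{app:proofs}.

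\section{Related work}\label{sec:related}

Elek~\cite{elek} proved that real Betti numbers of complexes of bounded degree can be estimated within $\epsilon n$ from boundedly many queries. For dense graphs, Alon and Shapira~\cite{hereditary} proved that all hereditary properties are testable, but having a large Betti number is not hereditary. The closest result to ours is that of Szab\'o and Apers~\cite{szabo}. Working over $\mathbb{Z}_2$, they test $\beta_p\geq(1-\delta)d_p$ at distance $\epsilon$ in the following ranges:
\begin{itemize}
\item $\delta<\sqrt{2\epsilon}$, when $p=0$;
\item $\delta<\epsilon/3$, when $p=1$;
\item $1/\delta$ larger than a tower of twos of height of order $p^4\log(1/\epsilon)$, when $p\geq2$.
\end{itemize}
These ranges shrink with $\epsilon$, so no fixed threshold below $1$ is covered at all distances. Their method is a reduction to tolerant testing of clique-freeness. It cannot reach a fixed threshold, since the disjoint union of a complete $(p+1)$-partite graph and a clique of suitable linear size has the property and is far from clique-free. We do reuse their device of planting a complete multipartite graph~\cite[Proposition~4]{szabo}.

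From Vaz, de Mello and Grossi~\cite{vaz} we take the bifiltration by scale and data inclusion, and the use of Azuma's inequality~\cite{azuma} along the inclusions. Their bounds suppose that the Betti number is itself a martingale with controlled increments. This is not available for arbitrary graphs (Remark~\ref{rmk:hub}), so we use none of their statements. We apply the inequality to face counts which bound the Betti number from both sides. The observation that maximal faces carry cohomology, and the technique of coning from a random vertex, are familiar from the theory of random complexes~\cite{linial,meshulam}.

Our Lemma~\ref{lem:removal} belongs to the family of removal lemmas started by Ruzsa and Szemer\'edi~\cite{ruzsa}. Qualitatively, it is a non-uniform analogue of the removal lemma for linear hypergraphs, which follows from weak regularity~\cite{knrs}. Our proof adapts the entropy increment of Fox~\cite{fox} (see also~\cite{tao,moshkovitz}), with partitions generated by the neighborhoods of random vertices as in~\cite{ishigami}. Lemma~\ref{lem:absolute} relies on the cloning of vertices, which goes back to Zykov~\cite{zykov}.

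\section{Generalizing the Betti number testing problem}\label{sec:problem}

Fix a field of coefficients and a degree $p\geq0$, and put $r=p+1$. All graphs and complexes have a vertex set $V$ with $|V|=n\geq r$. We write $C_p$, $Z_p$ and $B_p$ for the spaces of chains, cycles and boundaries, so that $H_p=Z_p/B_p$. As TDA usually compares two scales, we state the problem for a nested pair.

\begin{defn}[Two-level complex]
A two-level complex is a pair $\bK=(K_0,K_1)$ of simplicial complexes on $V$ with $K_0\subseteq K_1$. Its persistent Betti number $\beta_p(\bK)$ is the rank of $H_p(K_0)\to H_p(K_1)$, and $d_p(\bK)$ is the number of $p$-faces of $K_0$. The corresponding densities are
\[
b(\bK)=\beta_p(\bK)\Big/\binom nr,\qquad d(\bK)=d_p(\bK)\Big/\binom nr .
\]
A two-level graph is a pair $\bG=(G_0,G_1)$ of graphs on $V$ with $G_0\subseteq G_1$. Its invariants are those of the pair of clique complexes.
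\end{defn}

The \emph{level} of a set of vertices records whether it belongs to both members of the pair, to the larger only, or to neither.

\begin{defn}[Testing problem]
In the \emph{graph model}, the input is a two-level graph and a query returns the level of a pair of vertices. The distance between two inputs is the number of pairs whose levels differ, divided by $n^2$.

In the \emph{complex model}, the input is a two-level complex and a query returns the level of any set of vertices. The distance is the maximum, over $j\geq2$, of the number of $j$-element sets whose levels differ, divided by $n^j$.

An input is $\epsilon$-close to a property if some input within distance $\epsilon$ has the property, and is $\epsilon$-far otherwise. A tester is a randomized algorithm which is given $n$ and $\epsilon\in(0,1)$, accepts each input having the property, and rejects each $\epsilon$-far input, in both cases with probability at least $2/3$. Its number of queries must be bounded independently of $n$.
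\end{defn}

\begin{defn}[Relative and absolute thresholds]
For $0<\alpha<1$, consider the properties
\[
\mathcal{R}_{p,\alpha}:\ \beta_p\geq\alpha\, d_p,
\qquad\qquad
\mathcal{A}_{p,\alpha}:\ \beta_p\geq\alpha\,(n/r)^r .
\]
\end{defn}

The first is the property of~\cite{szabo}. The second is meant for graphs, where $(n/r)^r$ is asymptotically the largest possible Betti number~\cite{beers}. The two coincide when $p=0$.

\begin{rmk}\label{rmk:diagonal}
Ordinary Betti numbers correspond to inputs $(G,G)$. If $(G,G)$ is within distance $\epsilon$ of a pair $(G_0',G_1')$ having one of the two properties, then $G$ is within distance $\epsilon$ of $G_0'$. The graph $G_0'$ has that property as well, because $\beta_p(G_0')\geq\beta_p(G_0',G_1')$. Hence a tester for pairs is also a tester for single graphs in the usual dense graph model. The same applies to complexes.
\end{rmk}

\section{Homology classes which survive data inclusions}\label{sec:survive}

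For $S\subseteq V$, let $\bK[S]=(K_0[S],K_1[S])$ be the induced pair, whose densities are normalized by $\binom{|S|}{r}$. Changes of scale and inclusions of data give the commutative square
\begin{equation}\label{eq:square}
\begin{tikzcd}
H_p(K_0[S]) \arrow[r]\arrow[d] & H_p(K_1[S]) \arrow[d]\\
H_p(K_0) \arrow[r] & H_p(K_1).
\end{tikzcd}
\end{equation}
A tester observes the top arrow and has to decide about the bottom one. We compare them through the diagonal.

Let $F$ be the set of $p$-faces of $K_0$. For $R\subseteq F$, let $R[S]$ consist of the members of $R$ contained in $S$, and let $\rho(R)$ be the dimension of the span of $R$ in the quotient $C_p(K_1)/B_p(K_1)$.

\begin{defn}[Light faces]
A cone vertex of $\sigma\in F$ is a vertex $z\notin\sigma$ with $\sigma\cup\{z\}\in K_1$. The face $\sigma$ is $\eta$-light if it has at most $\eta n$ cone vertices, and maximal if it has none. We denote by $\ell_\eta(\bK)$ the number of $\eta$-light faces in $F$ divided by $\binom nr$. Thus $\ell_0$ is the density of maximal faces.
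\end{defn}

\begin{lemma}\label{lem:rank}
If $|S|=q\geq r$, the rank of $H_p(K_0[S])\to H_p(K_1)$ lies between $\rho(F[S])-\binom{q-1}{p}$ and $\rho(F[S])$. In particular,
\begin{equation}\label{eq:rank}
\ell_0(\bK)\binom nr-\binom{n-1}{p}\ \leq\ \beta_p(\bK)\ \leq\ \rho(F).
\end{equation}
\end{lemma}

\begin{pf}
The rank is the dimension of the image of $Z_p(K_0[S])$ in $C_p(K_1)/B_p(K_1)$, while $\rho(F[S])$ is the dimension of the image of $C_p(K_0[S])$. The codimension of $Z_p(K_0[S])$ in $C_p(K_0[S])$ is the rank of the boundary map, and this is at most $\binom{q-1}{p}$. Indeed, it is zero for $p=0$. For $p\geq1$ and a fixed $v\in S$, the identity $\partial\partial=0$ in the full simplex on $S$ expresses the boundary of any $r$-set through the boundaries of $r$-sets containing $v$.

For~\eqref{eq:rank}, take $S=V$. A maximal face has coefficient zero in every element of $B_p(K_1)$, so the maximal faces are linearly independent in the quotient.\qed
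\end{pf}

\begin{lemma}[Effect of inclusions]\label{lem:cone}
For $R\subseteq F$ and $T\subseteq V$, let $R_T$ be the set of faces in $R$ which are disjoint from $T$ and have no cone vertex in $T$. Then
\begin{equation}\label{eq:cone}
\rho(R)\leq |T|\binom{n-1}{p}+|R_T| .
\end{equation}
If every face in $R$ has at least $\eta n$ cone vertices, then $\rho(R)\leq t\binom{n-1}{p}+(1-\eta)^t|R|$ for every integer $t\geq1$.
\end{lemma}

\begin{pf}
If $z\in T$ is a cone vertex of $\sigma$, the boundary of $\sigma\cup\{z\}$ shows that $\sigma$ is congruent, modulo $B_p(K_1)$, to a combination of $p$-faces containing $z$. Thus the span of $R$ lies in the span of $R_T$ and of the $p$-faces of $K_1$ which meet $T$. This gives~\eqref{eq:cone}. For the second claim, form $T$ from $t$ independent uniform vertices and take expectations.\qed
\end{pf}

\begin{rmk}\label{rmk:hub}
Let $p\geq1$ and let $r$ divide $n$. The balanced complete $r$-partite graph has $\beta_p=(n/r-1)^r$. If one vertex is joined to all others, the complex becomes a cone and $\beta_p=0$. A bounded sample almost never contains that vertex. So one inclusion may change $\beta_p$ by an amount of order $n^r$, and a sample may greatly overestimate $b$. On the other hand, almost all $p$-faces of this cone are light.
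\end{rmk}

\section{Generalization bounds for Betti numbers}\label{sec:bounds}

Include the vertices in a uniformly random order $x_1,x_2,\dots$, and let $S=\{x_1,\dots,x_q\}$, where $r\leq q\leq n$. Azuma's inequality~\cite{azuma} states that a martingale with $q$ increments, each bounded by $c$ in absolute value, ends more than $\lambda$ above its initial value with probability at most $\exp(-\lambda^2/(2qc^2))$. It has the following standard consequence.

\begin{lemma}\label{lem:azuma}
For $R\subseteq F$, let $\Delta=|R[S]|/\binom qr-|R|/\binom nr$. For $\lambda>0$, each of the events $\Delta>\lambda$ and $\Delta<-\lambda$ has probability at most $\exp(-q\lambda^2/(2r^2))$.
\end{lemma}

\begin{pf}
We have $\E\Delta=0$, and exchanging one element of $S$ changes $\Delta$ by at most $\binom{q-1}{p}/\binom qr=r/q$. Given $x_1,\dots,x_{i-1}$, the orderings with $x_i=y$ and those with $x_i=y'$ are matched by the transposition of $y$ and $y'$, which changes $S$ by at most one exchange. The martingale $\E[\Delta\mid x_1,\dots,x_i]$ therefore has increments bounded by $r/q$.\qed
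\end{pf}

\begin{thm}[Generalization bound]\label{thm:sandwich}
Let $\bK$ be any two-level complex, let $\eta,\lambda\in(0,1)$, and suppose that $10r^2/(\eta\lambda^2)\leq q\leq n$. With probability at least $2/3$,
\begin{equation}\label{eq:sandwich}
b(\bK)-2\lambda\leq b(\bK[S])\leq\ell_\eta(\bK)+3\lambda
\quad\text{and}\quad
|d(\bK[S])-d(\bK)|\leq\lambda .
\end{equation}
\end{thm}

\begin{pf}
Choose $R\subseteq F$, linearly independent modulo $B_p(K_1)$, with $|R|=\rho(F)\geq\beta_p(\bK)$. In~\eqref{eq:square}, the rank of the top arrow is at least the rank of the diagonal. Lemma~\ref{lem:rank} then gives
\[
\beta_p(\bK[S])\geq\rho(F[S])-\binom{q-1}{p}\geq|R[S]|-\binom{q-1}{p}.
\]
Since $r/q\leq\lambda$, the lower bound on $b(\bK[S])$ holds outside one event of Lemma~\ref{lem:azuma}. The bound on $d$ holds outside two more.

For the upper bound, let $t=\lfloor\lambda q/r\rfloor$ and $T=\{x_1,\dots,x_t\}$. Let $L$ be the set of $\eta$-light faces of $\bK$. Let $Y$ count the faces in $F\setminus L$ which lie in $S\setminus T$ and have no cone vertex in $T$. Applying~\eqref{eq:rank} and~\eqref{eq:cone} to $\bK[S]$, we get
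\[
b(\bK[S])\leq\frac{tr}{q}+\frac{|L[S]|}{\binom qr}+\frac{Y}{\binom qr}.
\]
The first term is at most $\lambda$. The second is at most $\ell_\eta(\bK)+\lambda$ outside a fourth event of Lemma~\ref{lem:azuma}. For the third, condition on a face $\sigma\in F\setminus L$ occupying $r$ given positions after the first $t$. Then $T$ is a uniform $t$-subset of $V\setminus\sigma$, and it avoids the cone vertices of $\sigma$ with probability at most
\[
(1-\eta)^t\leq\frac1{\eta(t+1)}\leq\frac r{\eta\lambda q}.
\]
By Markov's inequality, $Y>\lambda\binom qr$ with probability at most $r/(\eta\lambda^2q)\leq1/10$. The total probability of failure is at most $4e^{-5}+1/10<1/3$.\qed
\end{pf}

By~\eqref{eq:rank}, maximal faces produce homology, so it remains to turn light faces into maximal ones. In a clique complex this is delicate. The light faces may have as many as $\eta n\binom nr$ cones, all of which should be destroyed, and we can only afford to delete a small fraction of the $n^2$ pairs. The next lemma shows that this suffices (the proof is in~\ref{app:proofs}). We write $\tow(x)$ for a tower of twos of height $\lceil x\rceil$.

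\begin{lemma}[Cone removal]\label{lem:removal}
For $r\geq2$ there is $C=C(r)$ such that, for each $\lambda\in(0,1)$, some $\eta\in(0,1)$ with $1/\eta\leq\tow(C\log(2/\lambda))$ has the following property. Let $G$ be a graph on $V$, and let $L\subseteq V^r$ be the set of tuples having at most $\eta n$ common neighbors. One can delete at most $\lambda n^2$ edges of $G$ and at most $\lambda n^r$ tuples of $L$ so that no remaining tuple of $L$ has a common neighbor in the remaining graph.
\end{lemma}

\begin{thm}[Homological removal]\label{thm:removal}
For $p\geq1$ there is $C=C(p)$ such that, for each $\lambda\in(0,1)$, some $\eta\in(0,1)$ with $1/\eta\leq\tow(C\log(2/\lambda))$ has the following property. From every two-level graph $\bG$ one can delete at most $\lambda n^2$ edges so that the resulting pair $\bG'$ satisfies
\[
\ell_0(\bG')\geq\ell_\eta(\bG)-\lambda,
\qquad\text{and hence}\qquad
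b(\bG')\geq\ell_\eta(\bG)-\lambda-r/n .
\]
\end{thm}

\begin{pf}
Apply Lemma~\ref{lem:removal} to $G_1$ with the parameter $\lambda'=\lambda/(2r^r)$, and delete the selected edges from both graphs. At most $\lambda'n^r$ sets of size $r$ contain a deleted edge, and at most $\lambda'n^r$ have an ordering which is a deleted tuple. Every other $\eta$-light face is a maximal face of $\bG'$. Finally, $2\lambda'n^r=\lambda(n/r)^r\leq\lambda\binom nr$. The second inequality follows from~\eqref{eq:rank}.\qed
\end{pf}

The two theorems together describe what the Betti number of a sample measures.

\begin{corollary}
Let $\lambda$, $\eta$ and $\bG'$ be as in Theorem~\ref{thm:removal}, and let $10r^2/(\eta\lambda^2)\leq q\leq n$. With probability at least $2/3$,
\[
b(\bG)-2\lambda\leq b(\bG[S])\leq b(\bG')+5\lambda .
\]
\end{corollary}

\section{A Property Testing perspective of the generalization bounds}\label{sec:testing}

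The bounds above have additive errors, whereas the properties are exact inequalities. We must therefore show that an input which misses a threshold slightly can be edited so as to meet it.

\begin{lemma}[Reaching a relative threshold]\label{lem:relative}
Let $p\geq0$, $\alpha,\epsilon\in(0,1)$ and $\xi=\frac12(1-\alpha)\left(\frac{\epsilon}{2r}\right)^r$. In either model, an input with $n\geq1/\xi$ and $\ell_0\geq\alpha d-\xi$ is $\epsilon$-close to $\mathcal{R}_{p,\alpha}$.
\end{lemma}

\begin{pf}
Give weight $1-\alpha$ to each maximal face in $F$, and weight $-\alpha$ to the other faces in $F$. The total weight is at least $-\xi n^r$. Put $s=\lfloor\epsilon n/r\rfloor\geq\epsilon n/(2r)$. A uniformly random set $W$ of $rs$ vertices is avoided by all $p$-faces with the same probability. So, for some $W$, the faces avoiding $W$ have total weight at least $-\xi n^r$.

At both levels, remove all faces meeting $W$, and place on $W$ the clique complex of a complete $r$-partite graph with parts of size $s$. Only sets meeting $W$ change, so the distance moved is at most $\epsilon$ in either model. The maximal faces which avoid $W$ stay maximal, and the $s^r$ new $p$-faces are maximal. In the new input, the number of maximal faces thus exceeds $\alpha d_p$ by at least
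\[
(1-\alpha)s^r-\xi n^r\geq\xi n^r\geq n^p .
\]
By~\eqref{eq:rank}, it satisfies $\beta_p\geq\alpha d_p$.\qed
\end{pf}

For an absolute threshold, planting loses more faces than it creates. Here we show instead that, near a given positive density, the number of maximal faces can always be increased by a small edit, unless the graph is already close to the balanced complete $r$-partite graph (the proof is in~\ref{app:proofs}).

\begin{lemma}[Reaching an absolute threshold]\label{lem:absolute}
For $p\geq1$ and $\alpha\in(0,1)$ there is $c\in(0,1)$ such that the following holds for all $\epsilon\in(0,1)$, with $\xi=c\epsilon^4$. A two-level graph with $n\geq\xi^{-2}$ and $\ell_0\geq\alpha\, r!/r^r-\xi$ is $\epsilon$-close to $\mathcal{A}_{p,\alpha}$.
\end{lemma}

\begin{thm}[Testability at every threshold]\label{thm:main}
For every $p\geq1$, every $\alpha\in(0,1)$ and every field, both $\mathcal{R}_{p,\alpha}$ and $\mathcal{A}_{p,\alpha}$ are testable in the graph model. The testers are non-adaptive and make at most $\tow(C\log(2/\epsilon))$ queries, where $C$ depends only on $p$ and $\alpha$.
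\end{thm}

\begin{pf}
Define the target density $\tau(\bG)=\alpha\,d(\bG)$ for $\mathcal{R}_{p,\alpha}$, and $\tau(\bG)=\alpha\,r!/r^r$ for $\mathcal{A}_{p,\alpha}$. Let $\xi$ be given by Lemma~\ref{lem:relative} or Lemma~\ref{lem:absolute}, respectively, for the distance $\epsilon/2$. Put $\lambda=\xi/8$, take $\eta$ from Theorem~\ref{thm:removal}, and let $q=\lceil10r^2/(\eta\lambda^2)\rceil$. Note that $\lambda\leq\epsilon/2$ and $q\geq\xi^{-2}$.

If $n<q$, the tester reads the whole input and decides exactly. Otherwise, it queries all pairs in a uniform $q$-set $S$ and accepts if and only if
\begin{equation}\label{eq:test}
b(\bG[S])\geq\tau(\bG[S])-3\lambda .
\end{equation}
It makes at most $q^2$ queries, which is within the stated bound. We show that it is correct whenever~\eqref{eq:sandwich} holds. In that case $|\tau(\bG[S])-\tau(\bG)|\leq\lambda$.

Suppose that $\bG$ has the property. Then $b(\bG)\geq\tau(\bG)$, where for $\mathcal{A}_{p,\alpha}$ we use $n^r\geq r!\binom nr$. So $b(\bG[S])\geq\tau(\bG)-2\lambda$, and~\eqref{eq:test} holds.

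Suppose now that~\eqref{eq:test} holds. Then
\[
\ell_\eta(\bG)\geq b(\bG[S])-3\lambda\geq\tau(\bG[S])-6\lambda\geq\tau(\bG)-7\lambda .
\]
Theorem~\ref{thm:removal} provides $\bG'$ within distance $\lambda$ of $\bG$ with $\ell_0(\bG')\geq\tau(\bG)-\xi$. Deleting edges does not increase $\tau$, so $\ell_0(\bG')\geq\tau(\bG')-\xi$. By Lemma~\ref{lem:relative} or Lemma~\ref{lem:absolute}, $\bG'$ is $\epsilon/2$-close to the property. Hence $\bG$ is not $\epsilon$-far from it.\qed
\end{pf}

The tower comes only from Lemma~\ref{lem:removal}. When faces may be deleted individually, that lemma is not needed.

\begin{thm}[General complexes]\label{thm:complex}
For every $p\geq0$, every $\alpha\in(0,1)$ and every field, $\mathcal{R}_{p,\alpha}$ is testable in the complex model with $O_{p,\alpha}\big(\epsilon^{-3(p+1)(p+2)}\big)$ queries.
\end{thm}

\begin{pf}
Repeat the previous proof with $\eta=\lambda$, replacing Theorem~\ref{thm:removal} by the following operation. From both complexes, delete every face which properly contains an $\eta$-light face of $F$. The result is a two-level complex with the same $p$-faces, in which all those light faces are maximal. For $j>r$, at most $n^r\cdot\eta n\cdot n^{j-r-1}$ sets of size $j$ are deleted, so the distance moved is at most $\eta$.

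Now $q=O(\lambda^{-3})=O(\epsilon^{-3r})$. The numbers $\beta_p$ and $d_p$ are determined by the levels of the sets of sizes $r$ and $r+1$, so $O(q^{r+1})$ queries suffice.\qed
\end{pf}

A graph is a complex of dimension at most one, and $\beta_0$ depends only on vertices and edges. Thus the number of clusters is covered as well.

\begin{corollary}\label{cor:zero}
In the graph model, $\mathcal{R}_{0,\alpha}=\mathcal{A}_{0,\alpha}$ is testable with $O_\alpha(\epsilon^{-6})$ queries.
\end{corollary}

\begin{rmk}
The question of~\cite{szabo} about non-constant degrees also has a positive answer for $\mathcal{R}_{p,\alpha}$, although for a degenerate reason. Suppose that $p\geq1/\epsilon$. Split $V$ into $p$ nearly equal parts and delete the at most $n^2/(2p)$ edges inside them. This gives $d_p=0$, so no graph is $\epsilon$-far and the tester may always accept. Only the degrees $p<1/\epsilon$ remain. By Theorem~\ref{thm:main} and Corollary~\ref{cor:zero}, the number of queries is then bounded in terms of $\epsilon$ and $\alpha$ alone, even if $p$ varies with $n$.
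\end{rmk}

\section{Lower bounds for the graph model}\label{sec:lower}

The contrast between the two models is not an artifact of the proofs. We show this by a reduction which only uses ordinary Betti numbers.

\begin{thm}[Reduction from triangle-freeness]\label{thm:lower}
For $p\geq1$ and $\alpha\in(0,1)$ there are $c,C>0$ with the following property. If $\mathcal{R}_{p,\alpha}$ or $\mathcal{A}_{p,\alpha}$ is testable on single graphs with $Q(\epsilon)$ queries, then triangle-freeness is testable with $\max\{Q(c\epsilon),C\epsilon^{-4}\}$ queries.
\end{thm}

\begin{pf}
All constants depend only on $p$ and $\alpha$. Let $H$ be a graph on $\{1,\dots,N\}$. If $N<C_1\epsilon^{-2}$, for a large constant $C_1$, we read all of $H$. Assume otherwise.

\emph{Construction.} Let $H^+$ be the disjoint union of $H$ and the bipartite graph on new vertices $i',j''$, $1\leq i,j\leq N$, which has an edge $i'j''$ whenever $i<j$ and $ij\notin H$. Then $H^+$ has exactly $\binom N2$ edges, and the same triangles as $H$. Add $p-1$ independent sets $U_1,\dots,U_{p-1}$ of size $N$, completely joined to one another and to $H^+$, and call the result $J$. An $r$-clique of $J$ is \emph{principal} if it consists of an edge of $H^+$ and one vertex from each $U_i$. There are $D=\binom N2N^{p-1}$ of them. Any other $r$-clique of $J$ misses some $U_i$, and so has at least $N$ cone vertices.

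Let $n=C_2N$ for a large integer constant $C_2$, chosen before $C_1$. The graph $G$ on $n$ vertices is the disjoint union of $J$, a graph $Y$, and isolated vertices. The graph $Y$ does not depend on $H$:
\begin{itemize}
\item For $\mathcal{R}_{p,\alpha}$, it is a clique of order $m$, where $m$ is the largest integer with $\alpha\big(D+\binom mr\big)\leq D-n^p$. The ratio $m/N$ tends to a positive constant independent of $C_2$, so $Y$ fits. We put $D'=D$, and note that $\alpha\big(D+\binom mr\big)\geq D'-O(N^p)$.
\item For $\mathcal{A}_{p,\alpha}$, it is complete $r$-partite with parts of size $m$, where $m$ is the least nonnegative integer with $D+m^r-n^p\geq\alpha(n/r)^r$. For $C_2$ large we have $0<rm\leq\alpha^{1/r}n+r$, so $Y$ fits. We call its $r$-cliques principal too, put $D'=D+m^r$, and note that $\alpha(n/r)^r\geq D'-O(N^p)$.
\end{itemize}
In both cases $G$ has $D'$ principal $r$-cliques, and each of its other $r$-cliques has $\Omega(n)$ cone vertices. A query to $G$ requires at most one query to $H$.

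\emph{The triangle-free case.} Here all $r$-cliques of $J$ are principal, and all principal cliques are maximal. By~\eqref{eq:rank}, $\beta_p(G)\geq D'-n^p$, so $G$ has the property.

\emph{The far case.} Let $H$ be $\epsilon$-far from triangle-free, and let $G'$ be within distance $\delta$ of $G$. The edits create or destroy at most $\delta n^r$ cliques of size $r$. To have the property, $G'$ would therefore need
\begin{equation}\label{eq:need}
\beta_p(G')\geq D'-O(\delta N^r+N^p).
\end{equation}

Let $R$ be the set of non-principal $p$-faces of $G'$. All but $O(\delta N^r)$ of them are cliques of $G$, where they have $\Omega(n)$ cone vertices. At most $2\delta n^{r+1}$ pairs $(\sigma,z)$, with $\sigma$ an $r$-set and $z$ a vertex, involve a deleted edge between $z$ and $\sigma$. So all but $O(\delta N^r)$ faces in $R$ still have $\Omega(n)$ cone vertices in $G'$. Applying Lemma~\ref{lem:cone} to these faces, with $t=\lceil\sqrt N\rceil$, gives
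\[
\rho(R)=O(\delta N^r+N^{r-1/2}).
\]

A maximal family of edge-disjoint triangles in $H$ has at least $\epsilon N^2/3$ members. Adding to each of them one vertex from every $U_i$, in all possible ways, produces at least $\epsilon N^r/3$ cliques of size $r+1$. A pair of vertices lies in at most $N^{p-1}$ of these cliques, so all but $O(\delta N^r)$ of them are present in $G'$. The boundary of each involves exactly three principal faces, and these triples are pairwise disjoint. The boundaries are thus linearly independent modulo the span of $R$, whence
\[
\beta_p(G')\leq\dim(C_p/B_p)\leq\rho(R)+D'-\epsilon N^r/3+O(\delta N^r).
\]
This contradicts~\eqref{eq:need} when $\delta=c\epsilon$, with $c$ small and $C_1$ large. So $G$ is $c\epsilon$-far from the property, and running the given tester on $G$ tests $H$.\qed
\end{pf}

Triangle-freeness has no tester whose number of queries is polynomial in $1/\epsilon$. This was proved by Alon~\cite{alon} for one-sided error, and by Alon and Shapira~\cite{directed} for two-sided error. With Remark~\ref{rmk:diagonal} and Corollary~\ref{cor:zero}, we obtain a dichotomy.

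\begin{corollary}\label{cor:dichotomy}
Let $\alpha\in(0,1)$. In the graph model, each of $\mathcal{R}_{p,\alpha}$ and $\mathcal{A}_{p,\alpha}$ is testable with a number of queries polynomial in $1/\epsilon$ if and only if $p=0$.
\end{corollary}

\begin{rmk}
Quantum algorithms were one motivation of~\cite{szabo}. For any promise problem on adjacency matrices which is invariant under graph isomorphism, the randomized query complexity is at most a constant times the sixth power of the quantum one~\cite{bendavid}. Hence, for $p\geq1$, there is no polynomial quantum tester either.
\end{rmk}

\section{Conclusion}\label{sec:conclusion}

The Betti number of a sample need not approximate that of the dataset, but it does have a precise meaning. Up to a small error in density, it is at least the Betti number of the dataset, and at most that of a nearby dataset. We obtained both bounds by following homology along data inclusions, as proposed in~\cite{vaz}.

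It follows that lower bounds on ordinary and persistent Betti numbers of dense graphs are testable at every threshold $\alpha\in(0,1)$, which answers the question of Szab\'o and Apers. The cost is polynomial for connected components and for general complexes, and is not polynomial for clique complexes in positive degree. We have not determined the exact cost in the last case. By Theorem~\ref{thm:lower}, any upper bound for it is also an upper bound for testing triangle-freeness.

\appendix

\section{Notation}\label{app:notation}
\noindent
$V$, $n$ : Set of instances and its size;\\
$p$, $r$ : Homological degree, and the number $p+1$ of vertices of a $p$-face;\\
$\bK$, $\bG$ : Two-level complex and two-level graph;\\
$S$, $q$ : Sample and its size;\\
$F$ : Set of $p$-faces of the smaller complex;\\
$\rho(R)$ : Dimension of the span of $R$ modulo boundaries;\\
$b$, $d$, $\ell_\eta$ : Densities of homology, of $p$-faces and of $\eta$-light faces;\\
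$\mathcal{R}_{p,\alpha}$, $\mathcal{A}_{p,\alpha}$ : Relative and absolute threshold properties;\\
$\KL$ : Relative entropy, with natural logarithms.

\section{Proofs}\label{app:proofs}

In this appendix, averages $\E$, norms and densities of functions on powers of $V$ refer to the uniform probability measure.

\newproof{potrem}{Proof of Lemma~\ref{lem:removal}}
\begin{potrem}
For $x\in V^r$, let $f(x)$ be the number of common neighbors of $x_1,\dots,x_r$ divided by $n$, so that $L=\{f\leq\eta\}$. Define
\[
D=\frac{r+1}{\lambda},\qquad
\theta=\frac1{8(r+1)},\qquad
k=\left\lceil\frac{(r+1)\ln D}{2\theta^2}\right\rceil,
\]
\[
M_0=\lceil D/\theta\rceil,\qquad
t_j=M_j^{4r+6},\qquad
M_{j+1}=2^{t_j}M_j,\qquad
\eta=\tfrac14M_k^{-(2r+3)} .
\]
Since $k=O_r(\log(2/\lambda))$, the number $1/\eta$ obeys the stated bound.

\emph{Step 1: a well-spread random cone.} Call $(x,z)\in L\times V$ a cone if $z$ is adjacent to every $x_i$. Consider the linear program which minimizes
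\[
\E\,a+\sum_{i=1}^r\E\,c_i
\]
over nonnegative functions $a$ on $V^r$ and $c_1,\dots,c_r$ on $V^2$, subject to $a(x)+\sum_ic_i(x_i,z)\geq1$ for every cone. Suppose that its value is at most $1/D$. Delete the tuples with $a(x)\geq1/(r+1)$, and the edges $yz$ with $c_i(y,z)\geq1/(r+1)$ for some $i$. This destroys every cone, and removes at most $\lambda n^r$ tuples and $\lambda n^2$ edges, as required.

Suppose instead that the value exceeds $1/D$; we derive a contradiction. By duality, there are nonnegative weights on the cones, of total weight greater than $1/D$, with the following two properties. The cones with a given $x$ weigh at most $n^{-r}$ in total. For each $i$, the cones with a given $(x_i,z)$ weigh at most $n^{-2}$. After normalizing, we obtain a random cone $(X,Z)$ such that $X$ and each $(X_i,Z)$ have densities at most $D$. In particular, so does $Z$.

\emph{Step 2: refinement by data inclusions.} For a partition $\cP$ of $V$, call a product of $r$ parts a cell, and let $f_\cP$ be obtained by averaging $f$ over each cell. We construct partitions $\cP_0=\{V\},\cP_1,\dots,\cP_k$, each refining the previous one, with
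\begin{equation}\label{eq:approx}
|\cP_j|\leq M_j
\qquad\text{and}\qquad
\|f-f_{\cP_{j+1}}\|_2\leq\frac1{2\sqrt{t_j}}=\tfrac12M_j^{-(2r+3)} .
\end{equation}
Given $\cP_j$, draw $t_j$ independent uniform vertices, and let $\hat f(x)$ be the fraction of them which are common neighbors of $x$. The expectation of $\|f-\hat f\|_2^2$ is at most $1/(4t_j)$, so we may fix a draw satisfying this bound. Split the parts of $\cP_j$ according to adjacency to the drawn vertices, and call the result $\cP_{j+1}$. The function $\hat f$ is constant on its cells. As $f_{\cP_{j+1}}$ is the best approximation of $f$ by such a function, \eqref{eq:approx} follows.

\emph{Step 3: a refinement which reveals little.} Let $X^\cP$ be obtained from $X$ by replacing each coordinate, independently, by a uniform element of its part. The density of $X^\cP$ is the average of that of $X$ over cells. The density of $(X_i^\cP,Z)$ is the average of that of $(X_i,Z)$ over parts, in the first variable. All these densities are at most $D$, so
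\[
I(\cP)=\KL\big(X^\cP\,\big\|\,\mathrm{uniform}\big)+\sum_{i=1}^r\KL\big((X_i^\cP,Z)\,\big\|\,\mathrm{uniform}\big)
\]
lies between $0$ and $(r+1)\ln D$. If $\cQ$ refines $\cP$, each density $\varphi_\cP$ is a conditional expectation of the corresponding $\varphi_\cQ$, and thus $\E[\varphi_\cQ\ln\varphi_\cP]=\E[\varphi_\cP\ln\varphi_\cP]$. It follows that
\[
I(\cQ)-I(\cP)=\KL\big(X^\cQ\,\big\|\,X^\cP\big)+\sum_{i=1}^r\KL\big((X_i^\cQ,Z)\,\big\|\,(X_i^\cP,Z)\big).
\]
By the choice of $k$, this difference is at most $2\theta^2$ for some $\cP=\cP_j$ and $\cQ=\cP_{j+1}$ with $j<k$. Pinsker's inequality bounds total variation distance by $\sqrt{\KL/2}$. So each of these $r+1$ pairs of laws is at total variation distance at most $\theta$. Write $M=M_j$.

\emph{Step 4: counting cones.} Let $u(x)$ be the fraction of the $\cQ$-cell of $x$ which lies in $L$. Let $w(y,z)$ be the fraction of the $\cQ$-part of $y$ which is adjacent to $z$. Put
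\[
\Phi(x,z)=u(x)\prod_{i=1}^rw(x_i,z).
\]
As $(X,Z)$ is a cone, the density of $X^\cQ$ is at most $Du$, and that of $(X_i^\cQ,Z)$ is at most $Dw$. Each of the events $u(X^\cQ)<\theta/D$ and $w(X_i^\cQ,Z)<\theta/D$ therefore has probability at most $\theta$. By Step~3, each has probability at most $2\theta$ when $X^\cQ$ is replaced by $X^\cP$. Hence
\[
\Phi(X^\cP,Z)\geq(\theta/D)^{r+1}\geq M^{-(r+1)}
\]
with probability at least $1-2\theta(r+1)=3/4$.

The $\cP$-cells of measure less than $1/(4DM^r)$ have total measure at most $1/(4D)$, so $X^\cP$ falls in them with probability at most $1/4$. On a cell of measure $\nu$, the density of $(X^\cP,Z)$ is at most $D/\nu$, because $Z$ has density at most $D$. On the remaining cells it is thus at most $4D^2M^r$. Consequently, the set where $\Phi\geq M^{-(r+1)}$ has uniform measure at least $1/(8D^2M^r)\geq M^{-(r+2)}$, and
\[
\E\,\Phi\geq M^{-(2r+3)} .
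\]

On the other hand, the average of $\prod_iw(x_i,z)$ over $z$ equals $f_\cQ(x)$. By~\eqref{eq:approx},
\[
\E\,\Phi=\E[u f_\cQ]=\E[\one_L f_\cQ]\leq\E[\one_Lf]+\|f-f_\cQ\|_2\leq\eta+\tfrac12M^{-(2r+3)}\leq\tfrac34M^{-(2r+3)} .
\]
This is the desired contradiction.\qed
\end{potrem}

\newproof{potabs}{Proof of Lemma~\ref{lem:absolute}}
\begin{potabs}
Implied constants depend only on $r$ and $\alpha$. Let $s=c_1\epsilon$, where $c_1$ is small in terms of these constants, and let $\xi=s^4/2$. Thus $n\geq4s^{-8}$.

Let $\cF\subseteq V^r$ be the set of orderings of maximal faces, and put $\mu=|\cF|/n^r$ and $\mu_*=\alpha\,r!/r^r$. By hypothesis,
\[
\mu\geq\ell_0-r^2/n\geq\mu_*-\xi-r^2/n\geq\mu_*/2 .
\]
By~\eqref{eq:rank}, any two-level graph whose value of $\mu$ is at least $\mu_*+r!/n$ has the property $\mathcal{A}_{p,\alpha}$.

Let $\pi$ be the uniform measure on $V$. For a probability measure $\omega$ on $V$ and $0\leq t\leq s$, let $\Lambda(t,\omega)$ be the probability that $r$ independent vertices with law $(1-t)\pi+t\omega$ form an element of $\cF$.

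\emph{Case 1: $\Lambda(t,\omega)\geq\mu+s^4$ for some $t$ and $\omega$.} Define a random map $\phi:V\to V$ as follows. Independently for each $y$, keep $\phi(y)=y$ with probability $1-t$, and otherwise draw $\phi(y)$ from $\omega$. At each level, join $y$ and $y'$ when $\phi(y)$ and $\phi(y')$ are adjacent. If $(\phi(x_1),\dots,\phi(x_r))\in\cF$, then $x$ is an ordered maximal face of the new pair, since a cone vertex $z$ would give a cone vertex $\phi(z)$ in the old one.

The coordinates of a uniform tuple are distinct with probability at least $1-r^2/n$. So the new value $\mu'$ has expectation at least $\Lambda(t,\omega)-r^2/n$. By Chebyshev's inequality, more than $2sn$ vertices are redrawn with probability at most $1/(sn)$. Some outcome is therefore within distance $2s\leq\epsilon$ of the input and satisfies
\[
\mu'\geq\mu+s^4-\frac{r^2}{n}-\frac1{sn}\geq\mu_*+\frac{s^4}{2}-\frac{2r^2}{n}-\frac1{sn}\geq\mu_*+\frac{r!}{n}.
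\]

\emph{Case 2: $\Lambda(t,\omega)<\mu+s^4$ for all $t$ and $\omega$.} We show that both graphs are close to one balanced complete $r$-partite graph. Let $g(y)$ be the probability that a uniform tuple lies in $\cF$ given that its first coordinate is $y$. Define $h(y,y')$ likewise, given the first two coordinates. Then $\E g=\E h=\mu$, and $h$ vanishes outside the edges of $G_0$, in particular on the diagonal. Expanding $\Lambda$ in powers of $t$ gives
\begin{equation}\label{eq:taylor}
rt\Big(\int g\,d\omega-\mu\Big)+\binom r2t^2\Big(\iint h\,d\omega\,d\omega-2\int g\,d\omega+\mu\Big)\leq s^4+O(t^3).
\end{equation}
Taking $t=s^2$ and a point mass for $\omega$, we get
\begin{equation}\label{eq:degree}
g(y)\leq\mu+O(s^2)\qquad\text{for every }y\in V.
\end{equation}

For $v\in V$, let $A_v$ be the set of vertices not adjacent to $v$ in $G_1$, including $v$ itself, and let $a(v)=|A_v|/n$. Let $N_v(x)$ be the number of coordinates of $x$ lying in $A_v$. Maximality means that $N_v\geq1$ on $\cF$. With~\eqref{eq:degree}, this yields, for every $v$,
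\begin{equation}\label{eq:miss}
0\leq\E\big[\one_\cF(N_v-1)\big]=r\,\E[g\one_{A_v}]-\mu\leq r\mu\Big(a(v)-\frac1r\Big)+O(s^2).
\end{equation}
In particular, $a(v)\geq1/r-O(s^2)$.

Next, take $t=s$, let $\omega$ be uniform on the coordinates of a uniformly random element of $\cF$, and average~\eqref{eq:taylor}. One coordinate of that element has density $g/\mu$, and two distinct coordinates have joint density $h/\mu$. The mean of $\int g\,d\omega$ is thus $\E g^2/\mu$, which lies between $\mu$ and $\mu+O(s^2)$. The mean of $\iint h\,d\omega\,d\omega$ is $\frac{r-1}{r}\,\E h^2/\mu$. Writing $\kappa=r\mu/(r-1)$, we conclude that
\[
\E h^2\leq\kappa\mu+O(s).
\]
Let $e$ be the adjacency indicator of $G_1$ on $V^2$. Since $he=h$ and $\E e=1-\E a$,
\[
0\leq\E(h-\kappa e)^2=\E h^2-2\kappa\mu+\kappa^2(1-\E a)\leq\kappa^2\Big(\frac1r-\E a\Big)+O(s).
\]
Together with the pointwise lower bound on $a$, this proves
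\begin{equation}\label{eq:close}
\E\,|a-1/r|=O(s)\qquad\text{and}\qquad\E(h-\kappa e)^2=O(s).
\end{equation}
So all but $O(s)n^2$ edges of $G_1$ have $h\geq\kappa/2$, and these edges belong to $G_0$.

For each $v$, we have $\E[h\one_{A_v\times A_v}]\leq\E[\one_\cF(N_v-1)]$. By~\eqref{eq:miss} and~\eqref{eq:close}, the average of the right side over $v$ is $O(s)$. Hence $A_v$ spans $O(s)n^2$ edges of $G_1$ on average over $v$. The coordinates of a random element of $\cF$ have density $g/\mu=O(1)$. There is therefore $(v_1,\dots,v_r)\in\cF$ such that each $A_{v_i}$ has at most $(1/r+O(s))n$ vertices and spans $O(s)n^2$ edges of $G_1$.

By maximality, these $r$ sets cover $V$. Choose a partition of $V$ with the $i$-th part inside $A_{v_i}$, and move $O(s)n$ vertices so that the sizes of the parts differ by at most one. Let $\Gamma$ be the complete $r$-partite graph on the resulting parts. Only $O(s)n^2$ edges of $G_1$ lie outside $\Gamma$. Also, $G_1$ has $(1-\E a)n^2/2\geq(1-1/r-O(s))n^2/2$ edges, while $\Gamma$ has at most $(1-1/r)n^2/2$. So $G_1$, and with it $G_0$, differs from $\Gamma$ in $O(s)n^2$ pairs.

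For $c_1$ small, the input is thus within distance $\epsilon$ of $(\Gamma,\Gamma)$. The value of $\mu$ for this pair is $r!/r^r-O(1/n)\geq\mu_*+r!/n$, so it has the property $\mathcal{A}_{p,\alpha}$.\qed
\end{potabs}

\end{document}
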